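\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Karcher}{\mathcal{G}}
\newcommand{\GLT}{\sim_{\mathrm{GLT}}}

\title{\bfseries Schatten estimates for the additive Richardson iteration and GLT closure of the Karcher mean: short proofs via the L\"owner order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the additive Richardson iteration for the Karcher mean of $k$ Hermitian positive definite (HPD) matrices. Assume that the inputs and the initial matrix have spectra in $[a,b]\subset(0,\infty)$ and that the step size satisfies $0<\hat\theta\le1/[2k(1+2\log(b/a))]$. Under these hypotheses, Ferri, Loi, Serra-Capizzano and Tento obtained dimension-independent normalized Schatten estimates for the error. We give a short proof of their theorem, with the same hypotheses and constants, which involves no objective function and no derivative. Jensen's inequality for the matrix logarithm shows that the step contracts the Thompson metric on $[aI,bI]$ by the factor $1-\frac23k\hat\theta$. This yields a stronger estimate, in the spectral norm. We also give a direct proof of their closure theorem: the Karcher mean of a fixed number of HPD generalized locally Toeplitz (GLT) sequences, whose symbols are positive definite almost everywhere, is a GLT sequence whose symbol is the Karcher mean of the symbols.
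\end{abstract}

\section{Introduction}\label{sec:introduction}
The Karcher mean $\Karcher(A_1,\ldots,A_k)$ of Hermitian positive definite (HPD) matrices is defined implicitly, and for $k\ge3$ it is usually computed by iteration. If the inputs belong to matrix sequences of growing size, two questions arise. Does the iteration converge at a speed that is independent of the size? Does the mean inherit the asymptotic structure of the inputs?

Ferri, Loi, Serra-Capizzano and Tento \cite{FLST26} have recently answered both. Their main result \cite[Theorem~1]{FLST26} bounds the normalized Schatten norms of the error of the additive Richardson iteration, when the inputs and the initial matrix lie in a fixed interval $[aI,bI]$ with $a>0$ and the step size is below an explicit threshold. They deduce from it that, for HPD generalized locally Toeplitz (GLT) sequences with symbols $\kappa_1,\ldots,\kappa_k$ that are HPD almost everywhere,
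\[
\{\Karcher(A_{\bm n}^{(1)},\ldots,A_{\bm n}^{(k)})\}_{\bm n}\GLT\Karcher(\kappa_1,\ldots,\kappa_k);
\]
see \cite[Theorem~3]{FLST26}. The purpose of this note is to prove both theorems by a few inequalities in the L\"owner order.

\paragraph{Novelty of the results.}
The main contribution is the proof of Theorem~\ref{th:main}, which also gives more than was known. Under the hypotheses of \cite[Theorem~1]{FLST26}, the Richardson step is a strict contraction of $[aI,bI]$ in the Thompson metric, and the error is bounded in the spectral norm. The Schatten estimates follow for all indices at once, with a rate that no longer deteriorates as the index grows. The statement of the closure result, Theorem~\ref{th:glt}, is unchanged, but its proof is now independent of the Schatten estimates.

\paragraph{Technical content.}
The proof in \cite{FLST26} computes two Fr\'echet derivatives of the least-squares objective, derives strong convexity along geodesics and a gradient bound for the objective gap, and estimates a Taylor remainder along the additive step. It then passes from the Riemannian distance to the Frobenius norm, and interpolates to reach the larger Schatten indices.

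We replace these steps by one observation. Put $\alpha=k\hat\theta$, where $\hat\theta$ is the step size. The Richardson step is the average, over the inputs $A$, of the maps
\[
F_A(X)=X^{1/2}\bigl(I+\alpha\log(X^{-1/2}AX^{-1/2})\bigr)X^{1/2}.
\]
These maps do not preserve the order on the positive definite cone, even for scalars. However, the operator concave function $1+\alpha\log x$ vanishes at $x=e^{-1/\alpha}$, and Jensen's inequality turns this fact into
\begin{equation}\label{eq:intro}
O\prec X\preceq Z\quad\Longrightarrow\quad F_A(X)\preceq F_{A+e^{-1/\alpha}(Z-X)}(Z).
\end{equation}
So the order is preserved at the price of an exponentially small change of the input. The contraction estimate follows by taking for $Z$ a scalar multiple of a second point.

\paragraph{Matrix means and their computation.}
The least-squares mean was introduced by Moakher \cite{Moakher05} and by Bhatia and Holbrook \cite{BH06}. Bini and Iannazzo \cite{BI13} proposed the Richardson iteration and proved its local convergence. The use of the Thompson metric \cite{Thompson63} in this subject goes back to the power means of Lim and P\'alfia \cite{LP12}. These are fixed points of order-preserving contractions, and they approach the Karcher mean from above and from below; see \cite{LL14,Palfia16} for extensions to operators.

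The work closest to our contraction estimate is \cite{LP21}. There Lim and P\'alfia study the differential equation $\dot X=\frac1k\sum_iS(X|A_i)$, where $S(X|A)=X^{1/2}\log(X^{-1/2}AX^{-1/2})X^{1/2}$ is the relative operator entropy of Fujii and Kamei \cite{FK89}. They prove that its flow and its \emph{implicit} Euler steps contract the Thompson metric. The Richardson iteration is the \emph{explicit} Euler scheme for the same equation. Explicit schemes with decreasing steps are studied, for the Wasserstein barycenter, in \cite{KMP26}. Inequality \eqref{eq:intro} is an instance of the well-known superadditivity of $S$; to our knowledge, it has not been applied to the explicit step before.

\paragraph{Spectral distributions and related GLT results.}
We work with the multilevel block GLT sequences of \cite{GLT20}; see \cite{GS17} for the scalar theory. Geometric means of two GLT sequences were treated in \cite{GEO25,DEG25}. The closure statement for more inputs was conjectured in \cite{GEO25}. Its proof in \cite{FLST26} starts with uniformly bounded, uniformly positive inputs. The general case is reduced to that one by normalization, regularization and squeezing, using the monotonicity, congruence invariance and continuity of the mean.

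\paragraph{The argument and its scope.}
The only property of the mean that we use is the Karcher equation. Two elementary ideas are retained from \cite{FLST26}, and both are proved here: the comparison with scalar inputs, which keeps the iterates in the interval, and the squeezing of the mean between two GLT sequences. Our two squeezing sequences are explicit iterates of the power-mean map of \cite{LP12}. They require no spectral bounds, so the general closure theorem is obtained in one stage.

\paragraph{Organization of the work.}
Section~\ref{sec:preliminaries} collects the standard tools. Section~\ref{sec:main} contains the main theorem and its proof, and Section~\ref{sec:glt} is devoted to the GLT closure. These two sections can be read independently. Section~\ref{sec:end} lists some remaining questions.

\section{Preliminaries}\label{sec:preliminaries}
We recall the matrix inequalities and the facts on the Karcher mean needed in both proofs, followed by the GLT tools, which are needed only in Section~\ref{sec:glt}.

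\subsection{Notation}
The symbol $\preceq$ denotes the L\"owner order, and $[aI,bI]$ is the set of Hermitian matrices $X$ with $aI\preceq X\preceq bI$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|E\|_p\le m^{1/p}\|E\|$ if $E$ has order $m$. The \emph{Thompson distance} of two HPD matrices is
\[
d_T(X,Y)=\min\{r\ge0:\ X\preceq e^rY,\ Y\preceq e^rX\}=\|\log(Y^{-1/2}XY^{-1/2})\|.
\]
If $X,Y\in[aI,bI]$ with $a>0$, then
\begin{equation}\label{eq:thompson}
d_T(X,Y)\le\log(b/a),\qquad \|X-Y\|\le b\,d_T(X,Y).
\end{equation}
The first bound is immediate. For the second, $r=d_T(X,Y)$ gives $X-Y\preceq(1-e^{-r})X\preceq rbI$, and the same holds with $X$ and $Y$ exchanged.

\subsection{Two matrix inequalities}
Congruence preserves the L\"owner order, and inversion reverses it on HPD matrices. We also use the following classical facts, in which $P$ and $Q$ are HPD.
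\begin{enumerate}[label=\textbf{M\arabic*.},ref=M\arabic*,leftmargin=*]
\item\label{m:monotone} \textbf{Monotonicity} \cite[Chapter~V]{Bhatia97}. If $P\preceq Q$, then $\log P\preceq\log Q$, and $P^t\preceq Q^t$ for $0\le t\le1$.
\item\label{m:jensen} \textbf{Jensen's inequality} \cite{HP03}. If $V^*V+W^*W=I$, then
\[
V^*(\log P)V+W^*(\log Q)W\preceq\log(V^*PV+W^*QW).
\]
\end{enumerate}
Since \ref{m:jensen} drives our argument, we recall its proof. Put $M=V^*PV+W^*QW$ and $N=V^*P^{-1}V+W^*Q^{-1}W$. The matrix $\left[\begin{smallmatrix}M&I\\I&N\end{smallmatrix}\right]$ is a sum of congruences of the positive semidefinite matrices $\left[\begin{smallmatrix}P&I\\I&P^{-1}\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}Q&I\\I&Q^{-1}\end{smallmatrix}\right]$, so its Schur complement $N-M^{-1}$ is positive semidefinite. Apply this to $P+tI$ and $Q+tI$, and integrate using $\log x=\int_0^\infty\bigl((1+t)^{-1}-(x+t)^{-1}\bigr)\dd t$.

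\subsection{The Karcher mean}
For HPD matrices $A_1,\ldots,A_k$ of equal order, $G=\Karcher(A_1,\ldots,A_k)$ is the unique HPD solution of the \emph{Karcher equation} \cite{Moakher05,BH06,LL14}
\begin{equation}\label{eq:karcher}
\sum_{i=1}^k\log(G^{-1/2}A_iG^{-1/2})=O.
\end{equation}
Inverting all the matrices changes the sign of each logarithm, so $\Karcher(A_1^{-1},\ldots,A_k^{-1})=G^{-1}$. For $0\le t\le1$, the weighted geometric mean of two HPD matrices is
\begin{equation}\label{eq:sharp}
X\#_tA=X^{1/2}(X^{-1/2}AX^{-1/2})^tX^{1/2}=A^{1/2}(A^{-1/2}XA^{-1/2})^{1-t}A^{1/2}.
\end{equation}
The two expressions agree because both equal $(AX^{-1})^tX$.

\subsection{Approximating classes and GLT sequences}
Fix $d,s\ge1$ and let $\Omega=[0,1]^d\times[-\pi,\pi]^d$. Matrices indexed by $\bm n\in\N^d$ have order $sN(\bm n)$, where $N(\bm n)=n_1\cdots n_d$, and $\bm n\to\infty$ means $\min_jn_j\to\infty$. The notation $\{A_{\bm n}\}_{\bm n}\GLT\kappa$ means that $\{A_{\bm n}\}_{\bm n}$ is a $d$-level $s$-block GLT sequence with measurable symbol $\kappa:\Omega\to\C^{s\times s}$, as defined in \cite{GLT20}. For a matrix $B$ of any order $m$, with singular values $\sigma_j(B)$, set
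\[
\Psi(B)=\frac1m\sum_{j=1}^m\frac{\sigma_j(B)}{1+\sigma_j(B)}\in[0,1).
\]
The sequences $\{B_{\bm n,r}\}_{\bm n}$, $r\in\N$, form an \emph{approximating class of sequences} (a.c.s.) for $\{A_{\bm n}\}_{\bm n}$ if and only if
\begin{equation}\label{eq:acs}
\lim_{r\to\infty}\limsup_{\bm n\to\infty}\Psi(A_{\bm n}-B_{\bm n,r})=0;
\end{equation}
see \cite{BG17} and \cite[Theorem~2.32]{GLT20}. We need four properties from \cite[Section~5]{GLT20}, and we keep the labels used there.
\begin{description}
\item[GLT1 with ACS1. Distribution.] If $\{A_{\bm n}\}_{\bm n}\GLT\kappa$, then $\kappa$ describes the asymptotic distribution of the singular values, and also that of the eigenvalues if each $A_{\bm n}$ is Hermitian. Moreover,
\begin{equation}\label{eq:gauge}
\limsup_{\bm n\to\infty}\Psi(A_{\bm n})=\frac1{|\Omega|}\int_\Omega\Psi(\kappa(z))\dd z.
\end{equation}
\item[GLT4. Algebra.] Linear combinations and products of GLT sequences are GLT, and their symbols are obtained by the same operations. If $\{A_{\bm n}\}_{\bm n}\GLT\kappa$, each $A_{\bm n}$ is invertible and $\kappa$ is invertible a.e., then $\{A_{\bm n}^{-1}\}_{\bm n}\GLT\kappa^{-1}$.
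\item[GLT5. Functional calculus.] If $\{A_{\bm n}\}_{\bm n}\GLT\kappa$, each $A_{\bm n}$ is Hermitian and $h:\mathbb R\to\C$ is continuous, then $\{h(A_{\bm n})\}_{\bm n}\GLT h(\kappa)$.
\item[GLT7. Closure.] If $\{B_{\bm n,r}\}_{\bm n}\GLT\kappa_r$ for each $r$, \eqref{eq:acs} holds and $\kappa_r\to\kappa$ in measure, then $\{A_{\bm n}\}_{\bm n}\GLT\kappa$.
\end{description}

\section{Dimension-independent norm estimates}\label{sec:main}
The order $m$ in the next statement is arbitrary. With $m=sN(\bm n)$, the interval bounds together with \eqref{eq:schatten} are exactly the conclusions of \cite[Theorem~1]{FLST26}. The estimate \eqref{eq:norm} is the stronger result from which we derive them.

\begin{theorem}\label{th:main}
Let $0<a\le b<\infty$, and let $A_1,\ldots,A_k,X_0\in[aI,bI]$ have order $m$. Let $G=\Karcher(A_1,\ldots,A_k)$ and
\[
R=\log(b/a),\qquad 0<\hat\theta\le\frac1{2k(1+2R)},\qquad \rho=1-k\hat\theta,\qquad q=1-\tfrac23k\hat\theta.
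\]
Then the iteration
\begin{equation}\tag{R}\label{eq:R}
X_{\nu+1}=X_\nu-\hat\theta\,X_\nu^{1/2}\Bigl[\sum_{i=1}^k\log\bigl(X_\nu^{1/2}A_i^{-1}X_\nu^{1/2}\bigr)\Bigr]X_\nu^{1/2}
\end{equation}
is well defined, the matrices $X_\nu$ and $G$ belong to $[aI,bI]$, and for every $\nu\ge0$
\begin{equation}\label{eq:norm}
\|X_\nu-G\|\le bR\,q^\nu\le bR\,\rho^{\nu/2}.
\end{equation}
In particular, for every $\nu\ge0$ and $1\le p<\infty$,
\begin{equation}\label{eq:schatten}
\frac{\|X_\nu-G\|_2^2}{m}\le b^2R^2\rho^\nu,\qquad
\frac{\|X_\nu-G\|_p}{m^{1/p}}\le bR\,\rho^{\nu/\max\{2,p\}}.
\end{equation}
\end{theorem}

\subsection{Auxiliary estimates}
The hypotheses of Theorem~\ref{th:main} are in force in this subsection. Put $\alpha=k\hat\theta$, so that $\alpha(1+2R)\le\frac12$. For HPD matrices $A$ and $X$, define
\[
F_A(X)=X^{1/2}\bigl(I+\alpha\log(X^{-1/2}AX^{-1/2})\bigr)X^{1/2},\qquad
F(X)=\frac1k\sum_{i=1}^kF_{A_i}(X).
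\]
Then \eqref{eq:R} reads $X_{\nu+1}=F(X_\nu)$, and \eqref{eq:karcher} reads $F(G)=G$. By \ref{m:monotone} and by the definition, respectively,
\begin{gather}
A\preceq B\quad\Longrightarrow\quad F_A(X)\preceq F_B(X),\label{eq:monotone}\\
F_{e^uA}(e^vX)=e^v\bigl(F_A(X)+\alpha(u-v)X\bigr)\qquad(u,v\in\mathbb R).\label{eq:scaling}
\end{gather}
We first locate the iterates and the mean by comparison with scalar inputs, as in \cite[Lemma~1]{FLST26}.

\begin{lemma}\label{lem:interval}
The map $F$ sends $[aI,bI]$ into itself, and $G\in[aI,bI]$.
\end{lemma}

\begin{proof}
By \eqref{eq:monotone}, $F_{aI}(X)\preceq F(X)\preceq F_{bI}(X)$ for every HPD matrix $X$. The outer terms are obtained by applying to $X$ the scalar functions $x-\alpha x\log(x/a)$ and $x+\alpha x\log(b/x)$. For $a\le x\le b$,
\[
x\log\frac xa=(x-a)\log\frac xa+a\log\frac xa\le(R+1)(x-a),\qquad x\log\frac bx\le b-x.
\]
Since $\alpha(1+R)\le1$, the first function is at least $a$ on $[a,b]$ and the second is at most $b$. This proves the first claim. For $X=G$ the middle term is $G$, so every eigenvalue $x$ of $G$ satisfies $\log(x/a)\ge0$ and $\log(b/x)\ge0$.
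\end{proof}

The next lemma is our substitute for monotonicity in $X$.

\begin{lemma}\label{lem:key}
Let $c=e^{-1/\alpha}$. If $A\succ O$ and $O\prec X\preceq Z$, then
\[
F_A(X)\preceq F_{A+c(Z-X)}(Z).
\]
\end{lemma}

\begin{proof}
The matrices $V=X^{1/2}Z^{-1/2}$ and $W=(Z-X)^{1/2}Z^{-1/2}$ satisfy $V^*V+W^*W=I$. Let $\varphi(x)=1+\alpha\log x$, so that $\varphi(c)=0$. By \ref{m:jensen} with $P=X^{-1/2}AX^{-1/2}$ and $Q=cI$,
\[
V^*\varphi(P)V=V^*\varphi(P)V+W^*\varphi(Q)W\preceq\varphi(V^*PV+W^*QW)
=\varphi\bigl(Z^{-1/2}(A+c(Z-X))Z^{-1/2}\bigr).
\]
Multiplying on both sides by $Z^{1/2}$ gives the claim.
\end{proof}

Enlarging $Y$ to $e^rY$ produces a gain of order $\alpha r$ in \eqref{eq:scaling}. We now check that this gain exceeds the loss in Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:contraction}
For all $X,Y\in[aI,bI]$ we have $d_T(F(X),F(Y))\le q\,d_T(X,Y)$.
\end{lemma}

\begin{proof}
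The step-size condition gives $2R\le\frac1{2\alpha}-1$ and $\alpha R\le\frac12-\alpha$. Using $e^{-x}\le1/(ex)$ at $x=\frac1{2\alpha}$, and $e^2>6$, we obtain
\begin{equation}\label{eq:constants}
2ce^{2R}\le2e^{-1-1/(2\alpha)}\le\frac{4\alpha}{e^2}\le\frac{2\alpha}3=1-q,
\qquad 1+\alpha R\le\frac32-\alpha=\frac32q.
\end{equation}
Let $r=d_T(X,Y)\le R$ and $Z=e^rY$. Since $e^{-r}Y\preceq X\preceq Z$ and $Y\preceq e^RA_i$,
\[
O\preceq Z-X\preceq e^r(1-e^{-2r})Y\preceq2re^{2R}A_i .
\]
By \eqref{eq:constants}, it follows that $A_i+c(Z-X)\preceq(1+(1-q)r)A_i\preceq e^{(1-q)r}A_i$. Lemma~\ref{lem:key}, \eqref{eq:monotone} and \eqref{eq:scaling} now give
\[
F_{A_i}(X)\preceq F_{e^{(1-q)r}A_i}(e^rY)=e^r\bigl(F_{A_i}(Y)-\alpha qrY\bigr).
\]
Also, $A_i\preceq e^RY$ implies $F(Y)\preceq(1+\alpha R)Y\preceq\frac32qY$, that is, $qY\succeq\frac23F(Y)$. Averaging over $i$, and recalling that $F(Y)\succ O$ by Lemma~\ref{lem:interval}, we conclude that
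\[
F(X)\preceq e^r\bigl(1-\tfrac23\alpha r\bigr)F(Y)\preceq e^{qr}F(Y).
\]
Exchanging $X$ and $Y$ completes the proof.
\end{proof}

\subsection{Proof of the norm estimates}
\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:interval}, all the iterates are defined and lie, together with $G$, in $[aI,bI]$. Since $F(G)=G$, Lemma~\ref{lem:contraction} and \eqref{eq:thompson} give
\[
\|X_\nu-G\|\le b\,d_T(X_\nu,G)\le b\,q^\nu d_T(X_0,G)\le bR\,q^\nu.
\]
As $\alpha\le\frac12$, we have $q^2=1-\frac43\alpha+\frac49\alpha^2\le1-\alpha=\rho$, which proves \eqref{eq:norm}. Both bounds in \eqref{eq:schatten} follow from $\|E\|_p\le m^{1/p}\|E\|$ and $\rho^{\nu/2}\le\rho^{\nu/\max\{2,p\}}$.
\end{proof}

\subsection{Some remarks}
\paragraph{The spectral norm.}
The bounds \eqref{eq:schatten} control averages of the singular values of the error, and they become trivial as $p\to\infty$. By \eqref{eq:norm}, every singular value decays at a rate that is independent of $m$.

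\paragraph{Operators.}
No trace appears in Lemmas~\ref{lem:interval}--\ref{lem:contraction}. Their proofs therefore apply to bounded operators on a Hilbert space, with spectral values in place of eigenvalues. The interval $[aI,bI]$ is complete for $d_T$, so $F$ has exactly one fixed point in it by Banach's theorem. The proof of Lemma~\ref{lem:interval} excludes fixed points elsewhere. This recovers the existence and uniqueness theorem of Lawson and Lim \cite{LL14} for \eqref{eq:karcher}, and \eqref{eq:norm} holds for operators under the same hypotheses.

\section{GLT closure and the symbol of the Karcher mean}\label{sec:glt}
We enclose the mean between matrices given by finite formulas in the inputs. The GLT calculus applies directly to such formulas, and their convergence is needed only at the level of the symbols.

\subsection{Two-sided approximation of the mean}
For HPD matrices $\bm A=(A_1,\ldots,A_k)$ and $0<t\le1$, let $M_t(X)=\frac1k\sum_iX\#_tA_i$ be the map whose fixed point is the power mean of \cite{LP12}. Define
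\begin{equation}\label{eq:UL}
U_1(\bm A)=\frac1k\sum_{i=1}^kA_i,\qquad
U_r(\bm A)=M_{1/r}\bigl(U_{r-1}(\bm A)\bigr)\quad(r\ge2),
\end{equation}
and $L_r(\bm A)=U_r(A_1^{-1},\ldots,A_k^{-1})^{-1}$. The following lemma is a variant of the approximation by power means in \cite{LP12}, with the weights $1/r$ familiar from inductive means \cite{Holbrook12}.

\begin{lemma}\label{lem:enclosure}
Let $G=\Karcher(\bm A)$, $C=\max_ie^{d_T(A_i,G)}$ and $H_r=1+\frac12+\cdots+\frac1r$. For every $r\ge1$,
\[
e^{-CH_r/r}G\preceq L_r(\bm A)\preceq G\preceq U_r(\bm A)\preceq e^{CH_r/r}G.
\]
In particular, $L_r(\bm A)$ and $U_r(\bm A)$ converge to $G$.
\end{lemma}

\begin{proof}
The matrices $B_i=\log(G^{-1/2}A_iG^{-1/2})$ sum to zero by \eqref{eq:karcher}, and $M_t(G)=G^{1/2}\bigl(\frac1k\sum_ie^{tB_i}\bigr)G^{1/2}$. Since $1+tx\le e^{tx}\le1+tx+t^2e^{|x|}$ for real $x$ and $0<t\le1$,
\[
G\preceq M_t(G)\preceq(1+Ct^2)G\preceq e^{Ct^2}G.
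\]
For $t=1$ this is the claim for $U_1(\bm A)=M_1(G)$. By the second expression in \eqref{eq:sharp} and \ref{m:monotone}, the map $M_t$ preserves the order and is homogeneous of degree $1-t$. Hence
\[
G\preceq X\preceq e^uG\quad\Longrightarrow\quad G\preceq M_t(X)\preceq e^{(1-t)u+Ct^2}G.
\]
With $t=1/r$ and $u=CH_{r-1}/(r-1)$, the last exponent equals $CH_r/r$. The bounds for $U_r(\bm A)$ follow by induction. To obtain those for $L_r(\bm A)$, apply them to the inverse inputs, which have mean $G^{-1}$ and the same constant $C$, and invert.
\end{proof}

\subsection{GLT closure without uniform spectral bounds}
The next statement is \cite[Theorem~3]{FLST26}. The last step of its proof is the squeezing argument of \cite[Lemma~6]{FLST26}, which we give in full.

\begin{theorem}\label{th:glt}
Let $k$ be fixed. For $i=1,\ldots,k$, let $A_{\bm n}^{(i)}$ be HPD matrices with $\{A_{\bm n}^{(i)}\}_{\bm n}\GLT\kappa_i$, where $\kappa_i$ is HPD almost everywhere on $\Omega$. Set $G_{\bm n}=\Karcher(A_{\bm n}^{(1)},\ldots,A_{\bm n}^{(k)})$ and $g=\Karcher(\kappa_1,\ldots,\kappa_k)$. Then $\{G_{\bm n}\}_{\bm n}\GLT g$.
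\end{theorem}

\begin{proof}
Let $U_{\bm n,r}$ and $L_{\bm n,r}$ be the values of $U_r$ and $L_r$ at $(A_{\bm n}^{(1)},\ldots,A_{\bm n}^{(k)})$. Let $u_r(z)$ and $\ell_r(z)$ be their values at $(\kappa_1(z),\ldots,\kappa_k(z))$. For fixed $r$, formulas \eqref{eq:sharp} and \eqref{eq:UL} involve finitely many linear combinations, products, inverses and positive powers. Each inverse or power is applied to an HPD sequence whose symbol is HPD a.e. Hence GLT4, and GLT5 with $h(x)=|x|^t$, give
\[
\{U_{\bm n,r}\}_{\bm n}\GLT u_r,\qquad \{L_{\bm n,r}\}_{\bm n}\GLT\ell_r.
\]
Lemma~\ref{lem:enclosure}, applied at each point where all the $\kappa_i$ are HPD, shows that $u_r\to g$ and $\ell_r\to g$ a.e. Thus $g$ is measurable and, since $|\Omega|<\infty$, $\ell_r\to g$ in measure.

Applied to the matrices, the same lemma gives $O\preceq G_{\bm n}-L_{\bm n,r}\preceq U_{\bm n,r}-L_{\bm n,r}$. By the min--max principle, $\Psi$ is monotone on positive semidefinite matrices. Therefore, by \eqref{eq:gauge},
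\[
\limsup_{\bm n\to\infty}\Psi(G_{\bm n}-L_{\bm n,r})
\le\limsup_{\bm n\to\infty}\Psi(U_{\bm n,r}-L_{\bm n,r})
=\frac1{|\Omega|}\int_\Omega\Psi\bigl(u_r(z)-\ell_r(z)\bigr)\dd z.
\]
The integrand is bounded by $1$ and tends to zero a.e., so the right-hand side vanishes as $r\to\infty$. Hence the sequences $\{L_{\bm n,r}\}_{\bm n}$ form an a.c.s. for $\{G_{\bm n}\}_{\bm n}$, and GLT7 concludes the proof.
\end{proof}

By GLT1, the eigenvalues and the singular values of $G_{\bm n}$ are asymptotically distributed as those of $g$. The uniformly bounded case \cite[Theorem~2]{FLST26} is included, because $A_{\bm n}^{(i)}\succeq aI$ for all $\bm n$ forces $\kappa_i\succeq aI$ a.e., again by GLT1.

\section{Conclusions}\label{sec:end}
Both theorems of \cite{FLST26} considered here follow from the Karcher equation by order arguments. Jensen's inequality gives the error estimates for the Richardson iteration, and the power-mean map, combined with the standard GLT calculus, gives the closure. The following points are not settled by our proofs.
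\begin{itemize}
\item We have not optimized the factor $q=1-\frac23k\hat\theta$ or the range of step sizes. When $a<b$, no contraction factor below $1-k\hat\theta$ holds for all admissible data, since scalar inputs equal to $a$ give $F'(a)=1-k\hat\theta$.
\item Theorem~\ref{th:glt} does not cover symbols that are singular on a set of positive measure. For two inputs, that situation is studied in \cite{DEG25}.
\end{itemize}

\end{document}
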